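# The Approximation Threshold of Temporal Steiner Network with a Fixed Number of Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-Temporal Steiner Network, one buys a cheapest subgraph of a changing graph that connects $k$ given pairs at given times. Khodaverdian, Weitz, Wu and Yosef showed that the trivial ratio $k$ is optimal when the changes are arbitrary. They asked whether directed graphs that only grow allow a better ratio. We determine the best ratio, for a constant number of demands, as a function of the *local width* $\lambda$. This is the largest number of pairwise non-nested snapshots that share an edge.

In undirected graphs the ratio is exactly $\lambda$, unless P = NP. In directed graphs it is
$$\theta(\lambda)=\lambda+\max_{0\le q\le\lambda}\frac{q(\lambda-q)}{\lambda-q+1}=2\lambda-2\sqrt\lambda+O(1).$$
We give a polynomial-time $(\theta(\lambda)+\epsilon)$-approximation for every fixed $k$ and $\epsilon>0$. Under the Exponential Time Hypothesis, ratio $\theta(\lambda)-\epsilon$ is impossible once $k$ is a large enough constant. Growing graphs have $\lambda=1$, so they admit an approximation scheme for every fixed $k$. For unbounded $k$ we give an $O(k^\epsilon\sqrt{\lambda k})$-approximation.

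## 1 Introduction

Steiner problems with a constant number of demands are solvable in polynomial time, even in directed graphs. If each demand may use only the edges present at its own time, then nothing improves on a union of shortest paths. Between these extremes lie networks whose snapshots are related, for instance because some of them contain others. We determine how much such containments help. We first recall the relevant work.

**Classic Steiner problems.** Directed Steiner Network asks for a cheapest subgraph of a digraph connecting $k$ ordered pairs. Feldman and Ruhl [6] solved it in time $n^{O(k)}$. Feldmann and Marx [7] gave another algorithm, based on the fact that minimal solutions have cutwidth at most $7k$. For unbounded $k$, Chekuri, Even, Gupta and Segev [4] gave an $O(k^{1/2+\epsilon})$-approximation.

**Temporal Steiner problems.** Motivated by protein interaction networks, Khodaverdian, Weitz, Wu and Yosef [9] introduced the following problem.

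> **$k$-Temporal Steiner Network ($k$-TSN)**
>
> **Input:** Graphs $G_t=(V,E_t)$ for $t\in[T]$, called *frames*; weights $w(e)\ge0$ on $\bigcup_tE_t$; and a set $\mathcal D$ of $k$ *demands* $(a,b,t)$.
>
> **Output:** A cheapest edge set $H$ such that $H\cap E_t$ contains a path from $a$ to $b$ for every $(a,b,t)\in\mathcal D$.

The directed version is $k$-DTSN. They proved that both versions are NP-hard to approximate within $k-\epsilon$, for every fixed $k\ge2$.

They then considered *monotonic* instances, in which $E_1\subseteq\dots\subseteq E_T$. The undirected case reduces to Steiner problems with priorities [3], and the directed single-source case reduces to Directed Steiner Tree. They left open whether the monotonic directed problem with arbitrary demands has any nontrivial approximation.

Kakimura, Madarasi, Matuschke and Varga [8] later studied the case in which all demands have the same two endpoints. They showed that it is polynomial when any two frames are nested or edge-disjoint.

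We measure an instance by one parameter. Two frames are *nested* if the edge set of one contains that of the other.

**Definition 1.1.** The *local width* $\lambda$ of an instance is the largest number of pairwise non-nested frames that have an edge in common.

Static and monotonic instances have $\lambda=1$, and the hard instances of [9] have $\lambda\le k$. If every edge exists at no more than $r$ times, then $\lambda\le r$. In general an instance can have many unrelated frames, and long-lived edges, while $\lambda$ stays small.

### 1.1 Our Results

Define
$$\theta(\lambda)=\lambda+\max_{q\in\{0,\dots,\lambda\}}\frac{q(\lambda-q)}{\lambda-q+1}.$$
Its first values are $1,\ 5/2,\ 4,\ 11/2,\ 7,\ 26/3$.

**Theorem 1.2 (Main Theorem).**

1. For every fixed $k$ and $\epsilon>0$, $k$-DTSN has a polynomial-time $(\theta(\lambda)+\epsilon)$-approximation on instances of local width at most $\lambda$.
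2. Assume the Exponential Time Hypothesis (ETH). For every $\lambda\ge2$ and $\epsilon>0$ there is a constant $k$ such that $k$-DTSN has no polynomial-time $(\theta(\lambda)-\epsilon)$-approximation on instances of local width at most $\lambda$.

The ratio in part 1 does not depend on $k$ or $T$. Only the running time depends on $k$. The case $\lambda=1$ answers the question of [9] for fixed $k$, with ratio $1+\epsilon$.

Part 2, proved in Section 3, shows a source of hardness that the reduction of [9] does not capture. A path can run against the direction of many paths that belong to smaller frames, and so carry information between them. Part 1, proved in Section 4, shows that this can happen only one level deep.

In undirected graphs the effect disappears, and we obtain the threshold for every rule about when edges may exist. A *pattern* is a family $\mathcal F$ of subsets of $[T]$. An instance *obeys* $\mathcal F$ if, for each edge, the set of times at which it exists belongs to $\mathcal F$. Two times are *incomparable* if each lies in a member of $\mathcal F$ that omits the other. Let $\lambda(\mathcal F)$ be the largest number of pairwise incomparable times within one member. Instances obeying $\mathcal F$ have local width at most $\lambda(\mathcal F)$.

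**Theorem 1.3.** For every fixed $k$, $k$-TSN has a polynomial-time $\lambda$-approximation. For every pattern $\mathcal F$ with $2\le\lambda(\mathcal F)\le k$ and every $\epsilon>0$, both $k$-TSN and $k$-DTSN are NP-hard to approximate within $\lambda(\mathcal F)-\epsilon$ on instances obeying $\mathcal F$.

Finally, in Appendix B we let $k$ be part of the input.

**Theorem 1.4.** For every fixed $\epsilon>0$, $k$-DTSN with unbounded $k$ has a polynomial-time $O(k^\epsilon\sqrt{\lambda k})$-approximation. In particular, the monotonic problem has an $O(k^{1/2+\epsilon})$-approximation.

## 2 Preliminaries

Paths are simple. We allow parallel edges, which can be removed by subdivision. Feasibility can be tested in polynomial time, so a reduction may output an infeasible instance on a NO input.

We use the reduction of [9] as a gadget.

**Theorem 2.1** ([9, proof of the Main Theorem]). Fix $\lambda\ge2$ and $\eta>0$. Given a 3-CNF formula $\Phi$, one can build in polynomial time a weighted digraph $\Gamma$ with a source, a sink, and $\lambda$ subgraphs called *roles*, with the following properties.

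- Every edge is *private* to one role or *shared* by all roles.
- Every source–sink path within a role has weight exactly 1.
- If $\Phi$ is satisfiable, there are source–sink paths, one in each role, whose union has weight 1.
- Otherwise, every such union has weight at least $\lambda-\eta$.

The same holds when directions are ignored.

This is their instance with the sources merged, the sinks merged, and the weights scaled. We do not use their further assertion that the underlying graph is acyclic. In the unsatisfiable case, paths in $s$ distinct roles have a union of weight at least $s-\eta$. Indeed, the missing roles can be added at cost $\lambda-s$.

A Label Cover instance is a bipartite multigraph with a nonempty set of satisfying label pairs for each edge. Its *value* is the largest fraction of edges that one labeling satisfies. Call the instance *$r$-monotone* if its two sides are linearly ordered and its edges are partitioned into $r$ matchings, each of which is an increasing map from the left side to the right side.

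**Theorem 2.2.** For every $\eta>0$ there is a constant $r$ with the following property. A 3-CNF formula of size $N$ can be mapped, in time $2^{\tilde O(\sqrt N)}$, to an $r$-monotone Label Cover instance. Its value is 1 if the formula is satisfiable, and at most $\eta$ otherwise.

The proof combines free games [1] with monotone expanders [2]. We defer it to Appendix A.

## 3 Hardness of Temporal Steiner Problems

### 3.1 Overview of the Reduction

Copies of $\Gamma$ already force a factor $\lambda$. To gain more, we send two demands through the same role, one from a small frame and one from a frame containing it. We then make it hard for them to choose the same copy.

The *lower* demands walk along the matchings of a monotone Label Cover instance and choose satisfying labels for each edge. The *upper* demands walk along the vertices and choose a label for each vertex. An upper demand may use every edge of a lower demand below it. However, it moves in the opposite direction, so these edges never help it advance. This is why the matchings must be monotone.

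Each of the main lower demands meets $d$ upper demands. On a NO instance it can agree with only one of them, and the others must pay separately.

**Example 3.1.** For $\lambda=2$ the construction has five times. The upper times are $1$ and $2$, and the lower times are $\{1\}$, $\{2\}$ and $\{1,2\}$. Each Label Cover question has two cells. In each cell the two roles force cost about 2. A demand at time $\{1,2\}$ meets upper demand 1 in one cell and upper demand 2 in the other. On a NO instance it typically disagrees with one of them, so the two cells cost about 5. On a YES instance they cost 2.

If the times are ordered as $\{1\},1,\{1,2\},2,\{2\}$, every edge exists during an interval. So the gap $5/2$ occurs even when each edge is inserted once and deleted once.

### 3.2 Inapproximability for Local Width $\lambda$

Fix $\lambda\ge2$ and a value $q\in\{1,\dots,\lambda-1\}$ attaining the maximum in $\theta(\lambda)$. Put $d=\lambda-q+1$, so that
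$$2\le d\le\lambda,\qquad \theta(\lambda)=\lambda+q\,\frac{d-1}{d}.$$
Given $\Phi$ and a small $\eta>0$, build $\Gamma$ by Theorem 2.1. Build an $r$-monotone instance with edge set $E$ by Theorem 2.2.

**Questions.** A *question* is a tuple $h=(e_1,\dots,e_\lambda)\in E^\lambda$. For $j\in[\lambda]$, the *view* $u_j(h)$ is the tuple consisting of the left endpoint of $e_j$ and the right endpoints of all the other $e_i$. Views are ordered lexicographically.

An *answer* $p$ to $h$ chooses a satisfying pair for each $e_i$. Write $p_j$ for the labels that $p$ gives to the coordinates of $u_j(h)$.

Products of matchings partition the questions into $r^\lambda$ *classes*. Each class can be listed as $h_1,\dots,h_m$ so that $u_j(h_1)<\dots<u_j(h_m)$ for every $j$ at once.

**Times.** The *upper times* are the elements $j\in[\lambda]$. The *lower times* are the sets $I\subseteq[\lambda]$ of size $d$ or 1. An edge *owned by* $I$ exists at time $I$ and at every upper time $j\in I$. Thus frame $I$ will be contained in frame $j$ whenever $j\in I$.

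A *world* is a set $D\subseteq[\lambda]$ of size $d-1$. Fix a linear order on the worlds. In world $D$, role $j$ is played by the lower time
$$I(D,j)=\begin{cases}D\cup\{j\}&\text{if }j\notin D,\\ \{j\}&\text{if }j\in D.\end{cases}$$

**Copies.** For every question $h$, answer $p$ to $h$, and world $D$, create a copy $\Gamma(h,p,D)$. Its private edges of role $j$ are owned by $I(D,j)$. Its shared edges are owned by all of $I(D,1),\dots,I(D,\lambda)$. We call the pair $(h,D)$ a *cell*.

All remaining edges have weight zero. They enter a copy only at its source and leave it only from its sink.

**Tracks.** For every lower time $I$ and every class $h_1,\dots,h_m$, create *track nodes* $z_0,\dots,z_m$ and the demand $(z_0,z_m,I)$.

For each $i$ and each answer $p$ to $h_i$, add a route from $z_{i-1}$ to $z_i$. It passes in series through the copies $\Gamma(h_i,p,D)$, where $D$ runs in *increasing* order over the worlds in which $I$ plays a role. The connecting edges are owned by $I$.

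**Chains.** For every upper time $j$, number its views $1,\dots,n_j$ in increasing order. Create nodes $y_{n_j},\dots,y_0$ and the demand $(y_{n_j},y_0,j)$.

The *slots* of a view $u$ are the cells $(h,D)$ with $u_j(h)=u$ and $j\notin D$. List them by question, and within one question in *decreasing* order of $D$. Let $s$ be their number.

For every labeling $\ell$ of the view $u$, create a *strand*. It has nodes $\alpha_0,\dots,\alpha_s$ and edges $y_u\to\alpha_0$ and $\alpha_s\to y_{u-1}$. If the $i$-th slot is $(h,D)$, then for every answer $p$ to $h$ with $p_j=\ell$, add edges
$$\alpha_{i-1}\to\Gamma(h,p,D)\to\alpha_i.$$
All the edges added in this step exist only at time $j$.

The number of demands is $\lambda+\big(\binom\lambda d+\lambda\big)r^\lambda$, a constant.

The times at which a shared edge exists are covered by the $\lambda$ nested pairs $(I(D,j),j)$. Any other edge exists at no more than one lower time, and that frame is nested with an upper frame. So the local width is at most $\lambda$.

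A lower demand at time $I$ can only follow its track. For each question $h$ of its class it chooses one answer $p(I,h)$. It then crosses $\Gamma(h,p(I,h),D)$, in its own role, in every world where it plays one. Upper demands have more edges available, but cannot exploit them.

**Lemma 3.2.** Let $Q$ be a path satisfying the demand at upper time $j$. There is a labeling $f_j$ of its views with the following property. In every cell $(h,D)$ with $j\notin D$, the path $Q$ crosses a copy $\Gamma(h,p,D)$ in role $j$, where $p_j=f_j(u_j(h))$.

*Proof.* Assign ranks as follows.

- The node $y_u$ and the strands of view $u$ have rank $u$.
- All copies for a question $h$ have rank $u_j(h)$.
- On each track, $z_{i-1}$ has rank $u_j(h_i)$, and the last node has rank $\infty$.

The only edges of frame $j$ that lower the rank are the edges $\alpha_s\to y_{u-1}$. Every edge entering a track node raises the rank. Hence $Q$ visits $y_{n_j},\dots,y_0$ in order.

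Consider the part of $Q$ between $y_u$ and $y_{u-1}$. Since $Q$ cannot revisit $y_u$, this part stays at rank $u$ and meets no track node. So from $\Gamma(h,p,D)$ it can move only to a copy $\Gamma(h,p,D')$ with $D'>D$, or to the strand of $p_j$. It therefore uses only one strand $\ell$, and only copies with $p_j=\ell$. Set $f_j(u)=\ell$.

Fix a slot number $i$. Let $Y$ consist of $\alpha_0,\dots,\alpha_{i-1}$ and all copies $\Gamma(h,p,D')$ such that $p_j=\ell$ and, for some $D\le D'$, the cell $(h,D)$ is among the first $i$ slots.

The slots of one question are listed in decreasing order of worlds. This has two consequences. First, $Q$ can leave $Y$ only by an edge from a copy in slot $i$ to $\alpha_i$. Second, within $Y$ such a copy can be entered only from $\alpha_{i-1}$. So $Q$ crosses a copy in slot $i$ from source to sink.

Finally, if $j\notin D$, then $I(D,j)$ is the only player in world $D$ that contains $j$. So frame $j$ contains exactly role $j$ of this copy. ∎

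*Proof of Theorem 1.2, part 2.* Suppose $\Phi$ is satisfiable. Let all demands follow a labeling that satisfies every Label Cover edge. In each cell they then use the same copy. Inside it, let them follow paths whose union has weight 1. The total cost is 1 per cell.

Suppose $\Phi$ is unsatisfiable. Fix a solution and a path for each demand, and let $f_1,\dots,f_\lambda$ be given by Lemma 3.2. Call a question $h$ *good* if no answer $p$ satisfies $p_j=f_j(u_j(h))$ for two different indices $j$.

To count the good questions, take $j\ne j'$ and fix all coordinates of $h$ except $e_j$. Then $f_j$ labels the left endpoint of $e_j$, and $f_{j'}$ labels its right endpoint. These labels satisfy $e_j$ with probability at most $\eta$. Hence all but a $\lambda^2\eta$ fraction of the questions are good.

Let $N(h,D)$ count the indices $j\notin D$ for which upper demand $j$ and the lower demand at time $D\cup\{j\}$ cross different copies in cell $(h,D)$. Each of the $\lambda$ roles is crossed in some copy of the cell. At least $N(h,D)$ roles are crossed in two copies. These crossings involve at most $2\lambda$ copies. By the remark after Theorem 2.1, the cell costs at least
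$$\lambda+N(h,D)-2\lambda\eta.$$

Let $h$ be good and let $|I|=d$. The single answer $p(I,h)$ agrees with $f_j$ for at most one $j\in I$. Therefore
$$\sum_D N(h,D)\ \ge\ (d-1)\binom\lambda d\ =\ q\,\frac{d-1}{d}\binom\lambda{d-1}.$$
So the average cost of a cell is at least $(1-\lambda^2\eta)(\theta(\lambda)-2\lambda\eta)$. For small $\eta$ this exceeds $\theta(\lambda)-\epsilon$.

The reduction takes time $2^{\tilde O(\sqrt N)}$. A polynomial-time $(\theta(\lambda)-\epsilon)$-approximation would thus contradict ETH. ∎

### 3.3 Inapproximability for an Arbitrary Pattern

*Proof of the lower bound in Theorem 1.3.* Let $\lambda=\lambda(\mathcal F)$. Choose $S\in\mathcal F$ containing pairwise incomparable times $t_1,\dots,t_\lambda$. For $i\ne j$, choose $S_{ij}\in\mathcal F$ containing $t_i$ but not $t_j$.

Take $\Gamma$, and let its shared edges exist at the times in $S$. Replace each private edge of role $i$ by a path of the same total weight. This path has one edge for each $j\ne i$, existing at the times in $S_{ij}$. Among $t_1,\dots,t_\lambda$, it can be traversed only at time $t_i$.

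Ask for a source–sink path at each time $t_i$. Add $k-\lambda$ zero-cost demands on new vertices. The instance obeys $\mathcal F$, and Theorem 2.1 gives the gap. ∎

## 4 Approximation Algorithms

### 4.1 The Algorithm

One dynamic program serves both the directed and the undirected case. Like the algorithms of [6, 7], it remembers only a bounded number of endpoints at a time. Unlike them, it is not exact, because it may pay for an edge several times.

A *request* is a triple $(u,v,t)$, where $t$ is the time of some demand. A set $R$ of requests *implies* $(u,v,t)$ if there is a walk from $u$ to $v$, possibly empty, whose steps are requests $(x,y,s)\in R$ with $E_s\subseteq E_t$. In the undirected case, requests can be traversed both ways. An edge set that satisfies $R$ satisfies everything that $R$ implies.

Fix a constant $c\ge k$. We derive sets of at most $c$ requests by three rules.

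1. The empty set costs 0.
2. For an edge $e=(u,v)$, any set of requests $(u,v,t)$ with $e\in E_t$ costs $w(e)$.
3. From $R_1$ and $R_2$ we may derive any set implied by $R_1\cup R_2$, at the sum of their costs.

Let $\mathrm{val}(R)$ be the least cost of deriving $R$. There are polynomially many sets. Some cheapest derivation tree repeats no set along a root-to-leaf path. So polynomially many rounds of relaxation compute all the values.

The edges used in a derivation of $R$ satisfy $R$, and their weight is at most its cost. The algorithm outputs the edges of a cheapest derivation of $\mathcal D$.

The *request of a path* consists of its endpoints and a specified time at which the path exists. Two facts follow directly from the rules.

- The request of a path can be derived at the cost of that path.
- If $R_1,\dots,R_m$ have at most $c$ requests in total and together imply $R$, where $|R|\le c$, then $\mathrm{val}(R)\le\sum_i\mathrm{val}(R_i)$.

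For the analysis, let demand $j$ be $(a_j,b_j,t_j)$. Write $i\prec j$ if $E_{t_i}\subsetneq E_{t_j}$, or if these frames are equal and $i<j$. We will repeatedly use the following form of Definition 1.1.

> $(\ast)$ An antichain of demands whose frames have a common edge has size at most $\lambda$.

Let $H^*$ be an optimal solution, of weight $W$. If $W=0$, the two facts give $\mathrm{val}(\mathcal D)=0$. So assume $W>0$.

### 4.2 The Undirected Case

*Proof of the upper bound in Theorem 1.3.* Choose paths $P_j$ along a linear extension of $\prec$. Put $L_j=\bigcup_{i\prec j}P_i$. Let $P_j$ be an $a_j$–$b_j$ path in $H^*\cap E_{t_j}$ with as few edges outside $L_j$ as possible.

If two vertices of $P_j$ lie in one component of $L_j$, then the subpath between them lies in $L_j$, by minimality. Since $L_j$ has fewer than $k$ components, the edges of $P_j$ outside $L_j$ form at most $k$ subpaths. Call these its *own segments*.

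Let $X$ contain the terminals, the endpoints of all own segments, and one common vertex for each pair of intersecting paths $P_i,P_{i'}$. Then $|X|=O(k^2)$. Cut the own segments at $X$. Let $R$ be the set of requests of the resulting pieces, where pieces of $P_j$ have time $t_j$. Take $c=O(k^3)$ large enough to hold $R$.

We claim that $R$ implies $(x,y,t_j)$ for all $x,y\in X$ on $P_j$. It suffices to treat consecutive such vertices. The subpath between them is either a piece or lies in $L_j$. In the second case, $x$ and $y$ are linked by a sequence of paths $P_i$ with $i\prec j$, in which consecutive paths intersect. Consecutive paths then share a vertex of $X$, and the claim follows by induction. In particular, $R$ implies $\mathcal D$.

The demands that have a given edge in an own segment form an antichain. By $(\ast)$, $\mathrm{val}(\mathcal D)\le\lambda W$. ∎

### 4.3 The Directed Case

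A directed path may meet a lower path arbitrarily often, in reverse order. So a bounded number of cuts no longer removes all the sharing. The next lemma describes the sharing that the dynamic program can retain.

Let $\mathcal Q$ be a family of at most $s$ paths, each with a time at which it exists. Let $\pi$ be a real function on their vertices, and let $C$ be a positive integer. A *threshold* is a real number that is not a value of $\pi$. An edge $(u,v)$ *crosses* the threshold $\rho$ if $\pi(u)<\rho<\pi(v)$.

A threshold is *sparse* if the paths of $\mathcal Q$ cross it at most $C$ times in total. An edge is *tame* if it crosses a sparse threshold.

**Lemma 4.1.** If $c\ge2s+3C$, the requests of $\mathcal Q$ have a derivation that pays once for each tame edge. It pays for every other edge once per path containing it.

*Proof.* For an edge set $F$, let $R(F)$ be the set of requests of the maximal subpaths, within $F$, of the paths of $\mathcal Q$. If $F\subseteq F'$, then $R(F)\cup R(F'\setminus F)$ implies $R(F')$. We grow $F$ from the empty set to the set of all edges of $\mathcal Q$.

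Let $F_\rho$ consist of the edges whose tail has $\pi<\rho$. A maximal subpath in $F_\rho$ ends either with the last edge of its path or with an edge crossing $\rho$. So there are at most $s+C$ such subpaths when $\rho$ is sparse.

Choose one threshold in each sparse gap between values of $\pi$, including the two unbounded gaps. Let $\rho<\rho'$ be consecutive chosen thresholds. Every tame edge of $F_{\rho'}\setminus F_\rho$ crosses $\rho'$, so these edges occur at most $C$ times on the paths.

First add to $F_\rho$ all the non-tame edges of $F_{\rho'}\setminus F_\rho$. Then add the tame ones, one at a time. Each intermediate set is $F_{\rho'}$ with at most $C$ edge occurrences removed, so it has at most $s+2C$ maximal subpaths.

The non-tame batch is the difference between such a set and $F_\rho$. It therefore has at most $2s+3C$ maximal subpaths, and we derive their requests separately. Each tame edge is derived once, by rule 2. ∎

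We now prove part 1 of Theorem 1.2. Put $\delta=\epsilon/(8k^5)$ and $C=\lceil k/\delta\rceil$.

**Routes.** We choose paths $P_j\subseteq H^*\cap E_{t_j}$ along a linear extension of $\prec$. Let $N_j$ be the digraph with two kinds of arcs:

- the edges of $H^*\cap E_{t_j}$, each with its weight as length;
- a *jump* of length $\delta W$ from $x$ to $y$ whenever $x$ precedes $y$ on some $P_i$ with $i\prec j$.

Take a shortest route from $a_j$ to $b_j$ in $N_j$. Expand each jump into the corresponding subpath, and call the result $P_j$.

Among the shortest routes, choose one whose expansion has the fewest edges. Then $P_j$ is simple. Otherwise we could delete a closed subwalk, which only truncates or removes arcs and does not increase the length.

The route has length at most $W$, so it has at most $1/\delta$ jumps. Call the edges of $P_j$ outside its jumps *paid*. Subroutes of a shortest route are shortest, which gives the following fact.

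> $(\ast\ast)$ Suppose $x$ and $y$ are endpoints of paid edges, and $x$ precedes $y$ on $P_j$. Then the paid edges between them have total weight at most $\mathrm{dist}_{N_j}(x,y)$.

**Loops.** Let $i\prec j$, and let $S$ be the set of paid edges of $P_j$ that lie on $P_i$. If $S\neq\emptyset$, let $P_i[x,y]$ be the smallest subpath of $P_i$ containing $S$. If $y$ precedes $x$ on $P_j$, define the *loop*
$$Z_{ij}=P_i[x,y]\cup P_j[y,x].$$
Its two parts are its *lower side* and its *upper side*. In all other cases $Z_{ij}$ is empty.

**Claim 4.2.** The edges of $S$ that are not on both sides of $Z_{ij}$ have total weight at most $2\delta W$.

*Proof.* The graph $N_j$ has a jump to $y$ from the tail of every edge of $S$. By $(\ast\ast)$, the edges of $S$ that precede $y$ on $P_j$ weigh at most $\delta W$.

Likewise, there is a jump from $x$ to the head of every edge of $S$. So the edges of $S$ that follow $x$ on $P_j$ weigh at most $\delta W$.

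Any remaining edge of $S$ lies after $y$ and before $x$ on $P_j$, and hence on both sides of the loop. ∎

For a loop $Z$ and any demand $i$, let $\mathrm{hull}_i(Z)$ be the smallest subpath of $P_i$ containing all the edges that $P_i$ shares with $Z$. The next claim is what limits the interaction between paths to one level.

**Claim 4.3.** Suppose $i\prec j$ and $i'\prec j'\prec j$. Then the paid edges of $P_j$ in $\mathrm{hull}_i(Z_{i'j'})$ have total weight at most $5\delta W$.

*Proof.* In $N_j$, any vertex of the hull reaches any other by at most five jumps. One jump leads along $P_i$ to the end of the hull, which is on the loop. At most three lead around the loop to the start of the hull. One more leads along $P_i$. Now apply $(\ast\ast)$. ∎

**Bad edges.** Let $\pi_j(v)=\min\{W,\mathrm{dist}_{N_j}(a_j,v)\}$. Every edge of a path $P_i$ with $i\preceq j$ increases $\pi_j$ by at most its weight. These paths have total weight at most $kW$. So the thresholds that they cross more than $C$ times have measure at most $\delta W$.

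Each paid edge $e$ of $P_j$ spans an interval of thresholds of length exactly $w(e)$, and these intervals are disjoint. Therefore, apart from edges of total weight at most $\delta W$, every paid edge of $P_j$ crosses a threshold that is sparse for $\{P_i:i\preceq j\}$.

Call an edge *bad* if it is one of these exceptions for some $j$, or if it is among the edges bounded in some instance of Claim 4.2 or Claim 4.3. The bad edges have total weight at most
$$k(1+2k+5k^3)\,\delta W\ \le\ 8k^4\delta W=\epsilon W/k.$$

**Pieces and groups.** Let $X$ contain the terminals and the endpoints of all jumps on the routes, all sides of loops, and all hulls. Then $|X|=O(k^3+k/\delta)$.

Cut every $P_j$ at $X$, and discard the parts inside jumps. Call the remaining parts *pieces*, and give the pieces of $P_j$ time $t_j$. A discarded part is a subpath of a lower path between two vertices of $X$. So by induction along $\prec$, the requests of the pieces imply $(x,y,t_j)$ whenever $x,y\in X$ and $x$ precedes $y$ on $P_j$. In particular, they imply $\mathcal D$.

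For a piece $Q$ of $P_i$, let $M(Q)$ be the set of demands $j\succ i$ such that

- $Q$ lies in the lower side of $Z_{ij}$, and
- $Q$ does not lie in $\mathrm{hull}_i(Z_{i'j'})$ for any $i'\prec j'\prec j$.

By the choice of $X$, the piece $Q$ is either contained in or edge-disjoint from each of these subpaths of $P_i$.

If $M(Q)\neq\emptyset$, put $Q$ in *group* $j$ for a uniformly random $j\in M(Q)$. Otherwise put $Q$ in group $i$. This randomness is used only in the analysis.

Group $j$ consists of pieces of paths $P_i$ with $i\preceq j$. Take $c=2k|X|+3C$, with $|X|$ replaced by its upper bound. Apply Lemma 4.1 to each group $j$ with the function $\pi_j$, and combine the results into a derivation of $\mathcal D$.

**Claim 4.4.** Let $e$ be an edge of positive weight that is not bad. The expected number of times that this derivation pays for $e$ is at most $\theta(\lambda)$.

*Proof.* Let $U$ be the set of demands for which $e$ is a paid edge. Let $\mathrm{Low}$ be the set of minimal elements of $U$. Put $\mathrm{Up}=U\setminus\mathrm{Low}$ and $q=|\mathrm{Up}|$.

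For $i\in U$, write $M_i=M(Q)$, where $Q$ is the piece of $P_i$ containing $e$. Put $A=\bigcup_{i\in U}M_i$. We establish two properties.

(a) *If $i\prec j$ both lie in $U$, then $j\in M_i$ and $M_j=\emptyset$.* Since $e$ is not bad, it lies on both sides of $Z_{ij}$, and in no $\mathrm{hull}_i(Z_{i'j'})$ with $i'\prec j'\prec j$. So $j\in M_i$. Also $e\in\mathrm{hull}_j(Z_{ij})$, which excludes every demand above $j$ from $M_j$.

(b) *$A$ is an antichain.* Suppose $j'\in M_{i'}$, $j\in M_i$ and $j'\prec j$. Then $e$ lies on both $Z_{i'j'}$ and $P_i$. So $e\in\mathrm{hull}_i(Z_{i'j'})$, which contradicts $j\in M_i$.

By (a), $\mathrm{Up}\subseteq A$. The frames of all demands in $A$ contain $e$. So (b) and $(\ast)$ give
$$|A\setminus\mathrm{Up}|\le\lambda-q.$$

For $j\in\mathrm{Up}$, property (a) puts the piece of $P_j$ containing $e$ in group $j$. The edge $e$ is tame in that group, because it is not bad. So these $q$ groups pay $q$ times in total. A demand in $\mathrm{Low}$ adds at most one payment, and only if its piece joins none of these groups.

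Let $\mathrm{Low}_0$ consist of the demands in $\mathrm{Low}$ that lie below no element of $\mathrm{Up}$. Both $\mathrm{Low}$ and $\mathrm{Low}_0\cup\mathrm{Up}$ are antichains. Hence
$$|\mathrm{Low}|\le\lambda,\qquad|\mathrm{Low}_0|\le\lambda-q.$$

For every other $i\in\mathrm{Low}$, the set $M_i$ contains an element of $\mathrm{Up}$ by (a). It has at most $\lambda-q$ elements outside $\mathrm{Up}$. So the piece of $i$ misses all the $q$ groups with probability at most
$$\beta=\frac{\lambda-q}{\lambda-q+1}.$$
The expected number of payments is therefore at most
$$q+(1-\beta)|\mathrm{Low}_0|+\beta|\mathrm{Low}|\ \le\ q+(1-\beta)(\lambda-q)+\beta\lambda\ =\ \lambda+q\beta\ \le\ \theta(\lambda).\qquad∎$$

*Proof of Theorem 1.2, part 1.* Every edge lies in at most $k$ pieces, so the bad edges contribute at most $\epsilon W$. By Claim 4.4, the other edges contribute at most $\theta(\lambda)W$ in expectation. Some assignment of pieces to groups does at least as well as the expectation. Hence $\mathrm{val}(\mathcal D)\le(\theta(\lambda)+\epsilon)W$. The constant $c$ is polynomial in $k$ and $1/\epsilon$. ∎

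## 5 Discussion

Theorem 1.2 determines the worst case over all directed instances of a given local width. For an individual pattern $\mathcal F$, our results place the directed threshold, taken over all constant $k$, between $\lambda(\mathcal F)$ and $\theta(\lambda(\mathcal F))$. The undirected threshold is always the lower end of this range.

**Open Question 5.1.** Is the directed threshold of a pattern computable from the pattern? Does the dynamic program of Section 4.1 always approach it as $c$ grows?

ETH enters only through Theorem 2.2. That theorem also makes the number of demands in our hard instances grow as $\epsilon$ shrinks. For small $k$ we have only the upper bound $\min\{k,\theta(\lambda)+\epsilon\}$.

**Open Question 5.2.** What is the directed threshold as a function of both $k$ and $\lambda$?

## References

[1] S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. CCC 2014. arXiv:1401.6848.

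[2] J. Bourgain, A. Yehudayoff. Expansion in $\mathrm{SL}_2(\mathbb R)$ and monotone expanders. *Geometric and Functional Analysis* 23, 2013.

[3] M. Charikar, J. Naor, B. Schieber. Resource optimization in QoS multicast routing of real-time multimedia. *IEEE/ACM Transactions on Networking* 12, 2004.

[4] C. Chekuri, G. Even, A. Gupta, D. Segev. Set connectivity problems in undirected graphs and the directed Steiner network problem. *ACM Transactions on Algorithms* 7, 2011.

[5] Z. Dvir, A. Wigderson. Monotone expanders: constructions and applications. *Theory of Computing* 6, 2010.

[6] J. Feldman, M. Ruhl. The directed Steiner network problem is tractable for a constant number of terminals. *SIAM Journal on Computing* 36, 2006.

[7] A. E. Feldmann, D. Marx. The complexity landscape of fixed-parameter directed Steiner network problems. ICALP 2016. arXiv:1707.06808.

[8] N. Kakimura, P. Madarasi, J. Matuschke, K. Varga. Simultaneous network design with restricted link usage. arXiv:2507.09426, 2025.

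[9] A. Khodaverdian, B. Weitz, J. Wu, N. Yosef. Steiner network problems on temporal graphs. arXiv:1609.04918, 2016.

[10] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences* 43, 1991.

[11] A. Rao. Parallel repetition in projection games and a concentration bound. *SIAM Journal on Computing* 40, 2011.

## Appendix A: Monotone Label Cover

We use three published results.

- **Free games** [1, Theorem 6]. There is a constant $\gamma>0$ such that a 3-CNF formula of size $N$ reduces, in time $2^{\tilde O(\sqrt N)}$, to a two-prover game with independent uniform questions. Its value is 1 if the formula is satisfiable, and at most $1-\gamma$ otherwise.
- **Monotone expanders** [2]. There are constants $\Delta$ and $0<\kappa\le1$ with the following property. For every large $m$, one can construct $\Delta$ strictly increasing partial maps $\psi$ on $[m]$ such that the images of any set $A$ with $|A|\le m/2$ cover at least $(1+\kappa)|A|$ points.
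- **Parallel repetition** [11]. For all $\gamma',\eta>0$ there is a number $t$, independent of the alphabet, such that the $t$-fold repetition of any projection game of value at most $1-\gamma'$ has value at most $\eta$.

The construction is the expander replacement of [10], with the ordering that Dvir and Wigderson [5] use for replacement products of monotone graphs.

*Proof of Theorem 2.2.* Start from the free game. Duplicate questions so that both question sets are $\{0,\dots,m-1\}$, for a large $m$. This does not change the value. We may assume that every pair of questions has an accepted pair of answers, since otherwise the formula is unsatisfiable.

Create variables $(\sigma,s,x)$ with $\sigma\in\{L,R\}$, $s\in[m]$ and $0\le x<m$, ordered lexicographically. The variables with a common $\sigma$ and $x$ form a *cloud*. Impose two kinds of constraints:

- the game's constraint for the questions $x$ and $x+s\bmod m$, between $(L,s,x)$ and $(R,s,x+s\bmod m)$;
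- equality between $(\sigma,s,x)$ and $(\sigma,\psi(s),x)$, for every $\psi$ defined at $s$.

Split the first kind according to whether $x+s<m$. The constraints are then the graphs of $\Delta+2$ strictly increasing partial maps on the variables. There are at most $(2\Delta+1)m^2$ constraints, and all can be satisfied if the game has value 1.

Suppose the game has value at most $1-\gamma$. Given a labeling, let $B$ variables differ from a most frequent label of their cloud. Every other label occupies at most half of its cloud, so expansion gives at least $\kappa B$ violated equalities.

Each pair of questions occurs in exactly one game constraint, and so does each variable. So at least $\gamma m^2-B$ game constraints are violated. In total, at least $\kappa\gamma m^2$ constraints fail, which is a constant fraction.

Now form the constraint–variable game. Its left vertices are the constraints $(v,g)$, where $g$ is one of the partial maps and $v$ is a variable in its domain. They are ordered lexicographically and labeled by satisfying pairs. Join $(v,g)$ to the variables $v$ and $g(v)$, and check consistency.

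This is a $2(\Delta+2)$-monotone projection game. Its value is 1 in the satisfiable case, and is bounded away from 1 otherwise.

Finally, repeat the game a constant number of times. A product of increasing matchings is increasing under the lexicographic orders. So the repeated game is $r$-monotone for a constant $r$. ∎

## Appendix B: An Unbounded Number of Demands

In a static digraph with $k$ pairs, a *junction tree* is the union of an in-tree and an out-tree with a common root. Its *density* is its weight divided by the number of pairs that it connects through the root. For fixed $\epsilon>0$, the algorithm of [4] finds in polynomial time a junction tree whose density is within $O(k^\epsilon)$ of the minimum.

We apply it to a two-sided version of the layered graph that [9] uses for a single source.

*Proof of Theorem 1.4.* Suppose $m$ demands remain unsatisfied. Fix paths for them in $H^*$, and let $\Lambda$ be the sum of their weights. The cheapest single demand costs at most $\Lambda/m$, so we may assume $\Lambda>0$.

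Some edge $e$ lies on at least $\Lambda/W$ of these paths. By Dilworth's theorem, the frames containing $e$ can be partitioned into at most $\lambda$ chains, in polynomial time. One chain, say $G_1\subseteq\dots\subseteq G_s$, carries at least $\Lambda/(\lambda W)$ of the demands whose paths use $e$. Let $r$ be the tail of $e$.

Build a static digraph from two copies $G_t^-$ and $G_t^+$ of each frame in this chain. Add the zero-weight edges
$$v^-_{t+1}\to v^-_t,\qquad v^+_t\to v^+_{t+1},\qquad r_1^-\to r_1^+.$$
Replace each remaining demand $(a,b,t)$ of the chain by the pair $(a_t^-,b_t^+)$. A path for this pair uses only layers up to $t$, so it projects to a walk in $G_t$.

Conversely, place each edge $(u,v)$ of $H^*$ in the first layer $G_t^+$, if any, in which the edge exists and $u$ is reachable from $r$ in $H^*\cap E_t$. Do the symmetric thing in the minus layers, and include all the zero-weight edges. The resulting subgraph has weight at most $2W$. It connects, through $r_1^+$, every pair of the chain whose path uses $e$. So there is a junction tree of density at most $2\lambda W^2/\Lambda$.

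The algorithm tries every edge and every chain of its partition, and also the cheapest single demand. The best of these options has cost per newly satisfied demand at most
$$\min\Big\{\frac\Lambda m,\ O(k^\epsilon)\frac{\lambda W^2}{\Lambda}\Big\}\ \le\ O(k^\epsilon)\,W\sqrt{\lambda/m}.$$
Buy it and repeat. The total cost is at most
$$O(k^\epsilon)\,W\sum_{m=1}^k\sqrt{\lambda/m}=O(k^\epsilon\sqrt{\lambda k})\,W.\qquad∎$$
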